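# Estimating Per-Class Statistics without a Transition Matrix: A Sharp Threshold on the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Statistic estimation methods for Label Noise Learning (LNL) convert the first- and second-order statistics of the noisy classes into clean ones, and then build a generative classifier with a shared covariance. The conversion needs the noise transition matrix, which is learned separately. We ask whether the noisy statistics already determine the clean means when this matrix is unknown. For $C$ classes with generic means in $\mathbb R^d$ and an unknown shared covariance, we prove that they do exactly when $3\le C\le d(d+1)/2$, with one exception: six classes in three dimensions. The transition matrix itself is determined only when $3\le C\le d+1$, so over most of the range the means are recoverable although the noise is not. We also propose Rank-Two Contrast Estimation (RTCE). For randomly perturbed means in high dimension, it needs polynomial time and polynomially many examples up to any fixed fraction of the threshold. No anchor points, posterior estimates or Gaussian assumptions are used.

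**Index Terms**—Label noise, Statistic estimation, Identifiability, Method of moments.

## 1 Introduction

Large training sets are rarely labeled without error. LNL methods respond by selecting reliable examples, by designing robust losses, or by estimating statistics of the clean distribution.

Per-Class Statistic Estimation (PCSE) of Luo et al. [21] belongs to the third family. It computes the mean and second moment of every noisy class and corrects them with an estimated transition matrix. Following RoG [18], it then builds a discriminant classifier with a shared covariance. The transition matrix comes from a separate nonconvex problem, whose justification requires sufficiently scattered clean posteriors [19].

This pipeline has a notable feature: the per-class second moments cancel when the covariances are pooled (Section 3.2). They are estimated, but their differences are never used. Yet if the clean classes share a covariance, these differences depend only on the clean means and the noise. This leads to our question.

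*Can the noisy per-class statistics replace the transition matrix, and for how many classes?*

Table 1 gives the answer. Binary problems are not identifiable, while multi-class problems remain identifiable far beyond $C=d+1$.

**TABLE 1.** What the noisy statistics determine, up to relabeling, for generic means and a transition matrix with positive entries.

| Number of classes | Clean means | Transition matrix |
|---|---|---|
| $C=2$ | No | No |
| $3\le C\le d+1$ | Yes | Yes |
| $d+1<C\le d(d+1)/2$ and $(d,C)\ne(3,6)$ | Yes | No: $C-d-1$ free parameters |
| $(d,C)=(3,6)$, or $C>d(d+1)/2$ | No | No |

Our contributions are the following.

- Theoretically, we decide for every pair $(d,C)$ whether generic clean means are identifiable, and describe exactly what remains unknown when they are.
- Algorithmically, we propose RTCE, which recovers the means by linear algebra without first estimating the noise.
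- Statistically, we prove an $n^{-1/2}$ error bound with polynomial dependence on the problem size for $C\le(1-\epsilon)d(d+1)/2$. The bound allows slightly unequal covariances.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 present the method and its guarantees. Section 6 gives examples and Section 7 concludes. Proofs appear in the supplementary material.

## 2 Related Work

### 2.1 Identifying the Noise

Transition matrices are usually identified through anchor points [20], sufficiently scattered posteriors [19] or irreducibility [15]. De Juan et al. [8] obtain finite-sample guarantees through selective classification. Kanamori et al. [14] use marginal independence within classes. Zhang, Tian and Li [24] prove identifiability and root-$n$ consistency for log-linear clean posteriors, with an EM algorithm that has only local guarantees. These approaches use the noisy distribution beyond its first two moments. Our assumption is not comparable to theirs, and it restricts only the class covariances.

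Among moment methods, Chen, Hu and Lewbel [5] identify a regression on a misclassified binary variable when the error has zero conditional third moment. Cannings, Fan and Samworth [2] analyze uncorrected binary discriminant analysis under label noise.

### 2.2 Uniqueness of Tensor Decompositions

Our problem reduces to decomposing $C-1$ symmetric matrices with $C$ common rank-one terms. Kruskal's theorem [16] covers $3\le C\le2d-1$, and we use it there. For unconstrained generic tensors of this format, Domanov and De Lathauwer [11] reach $C\le d(d-1)/2$. Our tensors are not generic in their sense, since every slice has a zero corner entry, and the exact threshold is $d$ classes higher. Our proof compares tangent spaces, as in [6], and uses an argument in the style of Castelnuovo's lemma. The exception $(3,6)$ reflects the known defectivity of five quaternary quadrics with six squares [4].

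### 2.3 Finding Low-Rank Matrices in a Subspace

The idea of linearizing minors to find low-rank combinations of slices comes from [10], and our eigenvector step is a standard normal-form technique [23]. The guarantees in [13], [7] concern independently generic planted matrices. Higher-degree certificates [9] and smoothed guarantees [1] were obtained for subspaces with nothing planted. These results do not cover our subspace, which has dimension $C-1$ and contains $\binom C2$ highly dependent rank-two matrices.

## 3 Preliminaries

### 3.1 Setting

Let $X\in\mathbb R^d$ be the feature, and let $Y,\widetilde Y\in[\![C]\!]=\{1,\dots,C\}$ be the clean and noisy labels, with $C\ge2$. The noise is class-conditional: $P(\widetilde Y=j\mid Y=i,X)=T_{ij}$. We write
$$\pi_i=P(Y=i)>0,\qquad \mu_i=\mathbb E[X\mid Y=i],\qquad \sigma_i=\mathbb E[XX^\top\mid Y=i],$$
and set $\Sigma_i=\sigma_i-\mu_i\mu_i^\top$ and $U=[\mu_1,\dots,\mu_C]$. The *noisy statistics* $\widetilde\pi_j,\widetilde\mu_j,\widetilde\sigma_j$ are defined with $\widetilde Y$ in place of $Y$. A property holds for *generic* $U$ if it holds outside the zero set of a nonzero polynomial.

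Let $\mathcal E$ be the space of symmetric $(d+1)\times(d+1)$ matrices, with $\langle P,Q\rangle=\operatorname{trace}(PQ)$. Put
$$q=d(d+1)/2,\qquad N=\dim\mathcal E=q+d+1,$$
$$v_i=(1,\mu_i^\top)^\top,\qquad V_i=v_iv_i^\top,\qquad A(a)=\sum_i a_iV_i .$$
A *contrast* is a vector in $\mathbf 1^\perp$, that is, one whose entries sum to zero.

### 3.2 Per-Class Statistic Estimation

PCSE sets $\pi_i\mu_i=\sum_j\widetilde\pi_j(M^{-1})_{ji}\widetilde\mu_j$, and likewise for $\sigma_i$, where $M$ is a stochastic matrix built from $\pi$ and $T$ [21, Eqs. (15), (16)]. Since $M^{-1}\mathbf 1=\mathbf 1$, pooling gives $\sum_i\pi_i\sigma_i=\mathbb E[XX^\top]$, which does not involve the labels.

We do not rely on these formulas. Conditioning on $Y$ shows that the exact relation has $T$ in place of $M$. The two matrices agree for symmetric binary noise, but $M=I-\frac2C(I-T)$ for uniform priors and symmetric noise.

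## 4 Our Proposed Method

A *model* is a distribution as above that satisfies two assumptions, both already present in the PCSE pipeline.

**Assumption 1. (Shared covariance).** *There is an unknown $\Sigma\succ0$ with $\Sigma_i=\Sigma$ for all $i$.*

**Assumption 2. (Nonsingular noise).** *The unknown matrix $T$ is invertible.*

Let $B_{ji}=\pi_iT_{ij}/\widetilde\pi_j$, so that $B$ is invertible and $B\mathbf 1=\mathbf 1$. With $\Sigma^\sharp=\operatorname{diag}(0,\Sigma)$, we have
$$\widetilde S_j:=\begin{bmatrix}1&\widetilde\mu_j^\top\\ \widetilde\mu_j&\widetilde\sigma_j\end{bmatrix}=\Sigma^\sharp+\sum_iB_{ji}V_i. \tag{1}$$
A contrast removes $\Sigma$, and $B^\top$ maps $\mathbf 1^\perp$ onto itself. Hence
$$\Big\{\sum_jb_j\widetilde S_j: b\in\mathbf 1^\perp\Big\}=\{A(a):a\in\mathbf 1^\perp\}=:\mathcal W(U). \tag{2}$$
This observable subspace depends only on the clean means. The next lemma is a local converse.

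**Lemma 1. (Indistinguishable means).** *Suppose $T$ has positive entries. Let $U(s)$ be a continuous path with $U(0)=U$, along which $\mathcal W(U(s))$ and the affine hull of the means are constant. Then, for small $s$, some model with means $U(s)$ has the original noisy statistics.*

To extract the means from $\mathcal W(U)$, observe that
$$V_i-V_j=\begin{bmatrix}0&u^\top\\u&uz_{ij}^\top+z_{ij}u^\top\end{bmatrix},\qquad u=\mu_i-\mu_j,\quad z_{ij}=\frac{\mu_i+\mu_j}2 .$$
For distinct means this matrix has rank two. Any nonzero multiple of it gives the midpoint $z_{ij}$ through
$$\operatorname{mid}\begin{bmatrix}0&u^\top\\u&K\end{bmatrix}=\frac{Ku}{\|u\|^2}-\frac{u^\top Ku}{2\|u\|^4}\,u. \tag{3}$$
Three distinct classes then give
$$\mu_i=z_{ij}+z_{il}-z_{jl}. \tag{4}$$

RTCE therefore looks for contrasts at which all $3\times3$ minors of $\sum_jb_j\widetilde S_j$ vanish. We identify a form $P$ of degree $k+1$ with the linear functional on symmetric tensors defined by $\langle P,b^{\otimes(k+1)}\rangle=P(b)$.

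---

**Algorithm 1** Rank-Two Contrast Estimation (RTCE).

**Input:** $n$ independent noisy examples and an integer $k\ge3$.

1. Compute the empirical versions $\widehat S_j$ of $\widetilde S_j$.
2. List all forms of degree $k+1$ in $b$ obtained by multiplying a monomial by $\mathbf 1^\top b$ or by a $3\times3$ minor of $\sum_jb_j\widehat S_j$. Stack them into a linear map $\widehat H$ on symmetric tensors.
3. Let $\widehat F$ contain the $\binom C2$ right singular vectors of $\widehat H$ with the smallest singular values. Split its rows by the first tensor index into blocks $\widehat F_1,\dots,\widehat F_C$.
4. Draw independent $g,h\sim\mathcal N(0,I_C)$, and put $\widehat X_j=(\sum_lg_l\widehat F_l)^\dagger\widehat F_j$.
5. For each of the $\binom C2$ eigendirections of $\sum_jh_j\widehat X_j$, take a unit eigenvector $\xi$. Let $\widehat b$ be the normalization of $(\xi^\top\widehat X_j\xi)_j$, and set $\widehat z=\operatorname{mid}(\sum_j\widehat b_j\widehat S_j)$.
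6. Keep the $\binom C3$ triples $[\widehat b,\widehat b',\widehat b'']$ with the smallest third singular value. For each triple, list the three points given by Eq. (4).
7. Start from any listed point. Repeatedly add the listed point farthest from those already chosen, until there are $C$.

**Output:** The chosen points $\widehat\mu_1,\dots,\widehat\mu_C$.

---

**Remark 1.** Under uniform priors, as used in [18], we have $\Sigma^\sharp=\sum_j\widetilde\pi_j\widetilde S_j-A(\mathbf 1/C)$. Eq. (1) then gives $B$ by least squares, and $T_{ij}=C\widetilde\pi_jB_{ji}$. We denote the plug-in estimates by $\widehat\Sigma$ and $\widehat T$.

## 5 Theoretical Analyses

### 5.1 Identifiability

**Theorem 1. (Sharp threshold for the clean means).** *For generic $U\in\mathbb R^{d\times C}$, the following hold.*

1. *Suppose $3\le C\le d(d+1)/2$ and $(d,C)\ne(3,6)$. For every model with means $U$, all models with the same noisy statistics have the same means up to order.*
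2. *In all other cases, every model with means $U$ and entrywise positive $T$ shares its noisy statistics with a continuum of models having different sets of means.*

Only the true means are required to be generic. In part 1, the noise, priors, covariance and competing model are arbitrary.

**Theorem 2. (The remaining ambiguity).** *In part 1 of Theorem 1, the models with the same noisy statistics have, after relabeling, exactly the parameters*
$$B'=B+\mathbf 1\nu^\top,\qquad \pi'=\pi+\nu,\qquad \Sigma'=\Sigma-\sum_i\nu_i\mu_i\mu_i^\top,$$
*where $\sum_i\nu_iv_i=0$, $B'$ is entrywise nonnegative, and $\Sigma'\succ0$. Thus $T,\pi,\Sigma$ are determined if $C\le d+1$, or if the priors are known to be uniform. If $C>d+1$, the priors are unknown and $T$ has positive entries, then each of $T,\pi,\Sigma$ ranges over a family of dimension $C-d-1$.*

**Remark 2.** The differences $B_{ji}-B_{li}$ do not depend on $\nu$. Hence the means can be matched to their labels whenever $B_{ii}>B_{ji}$ for all $j\ne i$, even when $T$ is not identifiable.

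### 5.2 Estimation Error Bound

Put $m=N-C$ and $D=\binom{d+k}k$. We call $k\ge3$ *admissible* if
$$m\ge(k-2)d\qquad\text{and}\qquad\binom{D+1}2<\binom{m+k}k. \tag{5}$$

Some special means are not identifiable (Example 3), so a quantitative bound must exclude them. We use the smoothed model: the $\mu_i\sim\mathcal N(\mu_i^0,\rho^2I_d)$ are independent, with arbitrary centers $\|\mu_i^0\|_\infty\le1$ and $0<\rho\le1$. The rest of the distribution may be chosen after seeing the means, subject to
$$\min_i\pi_i\ge\kappa^{-1},\qquad\|T^{-1}\|_2\le\kappa,\qquad\mathbb E\|X-\mu_Y\|^4\le\kappa .$$
We also relax Assumption 1 to $\max_i\|\Sigma_i-\Sigma\|_2\le\eta$, where $\Sigma=\sum_i\pi_i\Sigma_i$.

**Theorem 3. (Estimation error of RTCE).** *Let $C\ge3$, let $k$ be admissible, and put $\Theta=2d\kappa/(\rho\delta)$ for $\delta\in(0,1)$. There is $c(k)$, depending only on $k$, such that with probability at least $1-\delta$, after relabeling,*
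$$\max_i\|\widehat\mu_i-\mu_i\|\le\Theta^{c(k)}\big(n^{-1/2}+\eta\big), \tag{6}$$
*provided the right side is at most one. Under uniform priors, the same bound holds for $\|\widehat\Sigma-\Sigma\|_2$ and $\|\widehat T-T\|_2$. RTCE uses $O(nd^2)$ operations, followed by linear algebra of size $d^{O(k)}$.*

*For $0<\epsilon<1$, the value $k=\lceil8/\epsilon\rceil$ is admissible whenever $d\ge k^2$ and $C\le(1-\epsilon)d(d+1)/2$.*

**Remark 3.** By Theorem 1, no estimator based on these statistics can improve the leading term $d^2/2$ in the number of classes, whatever its running time.

**Remark 4.** The lowest degree already allows more classes than features. For $d=64$ and $C\le200$, the value $k=3$ is admissible, since $\binom{47906}2<1.15\times10^9<\binom{1948}3$.

## 6 Illustrative Examples

**Example 1. (Two classes).** For $1/2<s<\sqrt2$, take equal priors, means $\pm s$, variance $2-s^2$ and flip rate $\frac12-\frac1{4s}$. For every $s$, the noisy means are $\pm1/2$ and both noisy second moments equal $2$. A correction with a fixed matrix $\widehat T$ therefore has the same limit for all $s$. In particular, the convergence stated in [21, Theorem 2] cannot hold for a fixed biased $\widehat T$.

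**Example 2. (Three classes in the plane).** For non-collinear means, $\det A(a)=a_1a_2a_3\det[v_1,v_2,v_3]^2$. On contrasts, the observable cubic $\det(\sum_jb_j\widetilde S_j)$ thus has exactly three root directions. They give the midpoints of the sides of the clean triangle, and Eq. (4) gives its vertices.

**Example 3. (Genericity is needed).** For the $2d$ means $\pm se_1,\dots,\pm se_d$, the space $\mathcal W$ consists of all matrices with zero corner, arbitrary border and traceless diagonal lower block. It does not depend on $s>0$, so Lemma 1 applies.

## 7 Conclusion and Future Work

Under a shared covariance, the second-order statistics that PCSE pools away can replace the transition matrix for three to $d(d+1)/2$ classes, apart from one exceptional case. Almost all of this range is reachable in polynomial time.

Our results are theoretical, and we report no experiments. The exponent $c(k)$ in our proof is large, so Eq. (6) tolerates only inverse-polynomial differences between covariances. Sharp rates, and efficient estimation at the threshold itself, remain open.

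# Supplementary Material

## 1 Proof of Lemma 1

*Proof.* Write $A_s$ and $v_i(s)$ for the objects built from $U(s)$, and put $\bar S=\sum_j\widetilde\pi_j\widetilde S_j=\Sigma^\sharp+A(\pi)$. Consider the linear equations
$$A_s(r_j)=\widetilde S_j-\bar S\quad(r_j\in\mathbf 1^\perp),\qquad\sum_ip_iv_i(s)=\sum_i\pi_iv_i .$$
At $s=0$ they are solved by $r_j=B_{j\cdot}^\top-\pi$ and $p=\pi$. The linear maps are continuous in $s$ and have constant images, so these solutions extend continuously.

Let $B(s)$ have rows $(r_j+p)^\top$. The first column of $\bar S-A_s(p)$ vanishes, so this matrix has the form $\Sigma(s)^\sharp$. Then Eq. (1) holds for $U(s),B(s),\Sigma(s)$. For small $s$, the matrix $B(s)$ is positive, stochastic and invertible, and $\Sigma(s)\succ0$. To obtain the model, draw $\widetilde Y\sim\widetilde\pi$, then $Y$ from row $\widetilde Y$ of $B(s)$, and then $X\sim\mathcal N(\mu_Y(s),\Sigma(s))$. □

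## 2 Proof of Theorem 1

A *rational normal curve* in $\mathbb P^e$ is a curve parametrized by a basis of the polynomials of degree at most $e$. We use three classical facts.

- **(F1)** Suppose a third-order tensor is a sum of $C$ rank-one terms whose factor matrices have Kruskal ranks summing to at least $2C+2$. Then these terms are unique [16]. The Kruskal rank is the largest $r$ such that any $r$ columns are independent.
- **(F2)** Any $e+3$ points in linearly general position in $\mathbb P^e$ lie on a unique rational normal curve. For real points, the parametrization and parameter values can be taken real [12, Lecture 1].
- **(F3)** Suppose every nonzero combination of the rows of a $2\times d$ matrix of linear forms on $\mathbb P^d$ has independent entries. Then the locus of rank at most one is a rational normal curve [12, Lectures 1 and 9].

*Proof.* The matrices $(1,x^\top)^\top(1,x^\top)$ span $\mathcal E$. Hence generic $V_1,\dots,V_C$ span a space of dimension $\min(C,N)$.

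**Step 1: Non-identifiability.** By Lemma 1, it suffices to move the means while fixing $\mathcal W$ and their affine hull.

Let $C>q$. The affine hull is then $\mathbb R^d$ near a generic $U$. The space $\mathcal W$ lies in the hyperplane $\mathcal E_0$ of matrices with zero corner entry. If $C\ge N$, then $\mathcal W=\mathcal E_0$ near $U$. If $q<C<N$, then $U\mapsto\mathcal W(U)$ takes values in a Grassmannian of dimension
$$(C-1)(N-C)\le(C-1)d<Cd .$$
Its differential has constant rank near a generic point, so the constant rank theorem gives the required curve.

The remaining cases have $C=2e$, with either $e=1$ or $e=d=3$. There is a real polynomial curve $\gamma=(\gamma_0,\dots,\gamma_d)$ of degree $e$ with $v_i=\gamma(\theta_i)/\gamma_0(\theta_i)$ at distinct real $\theta_i$. For $e=1$ it is a line, and for $e=3$ it is given by (F2).

Let $f(\theta)=\prod_i(\theta-\theta_i)$. For small $s$, the polynomial $f+s\gamma_0^2$ has $2e$ simple real roots. They move with $s$, because $\gamma_0(\theta_i)\ne0$. Let $U(s)$ consist of the corresponding points, whose affine hull is unchanged. A matrix $Q$ is orthogonal to $\mathcal W(U(s))$ exactly when $v_i(s)^\top Qv_i(s)$ does not depend on $i$. Since $\gamma^\top Q\gamma$ has degree at most $2e$, this is equivalent to
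$$\gamma^\top Q\gamma\in\operatorname{span}(f+s\gamma_0^2,\gamma_0^2)=\operatorname{span}(f,\gamma_0^2).$$
The condition does not depend on $s$, which proves part 2.

For part 1, Eq. (2) reduces the task to showing that $\mathcal W(U')=\mathcal W(U)$ forces $U'=U$ up to order.

**Step 2: The range $3\le C\le2d-1$.** Stack a basis of $\mathcal W(U)$ into a tensor $\sum_iv_i\otimes v_i\otimes w_i$. The only linear relation among the $w_i\in\mathbb R^{C-1}$ is $\sum_iw_i=0$. For generic $U$, the Kruskal ranks therefore sum to $2\min(C,d+1)+C-1\ge2C+2$. The means $U'$ give another decomposition of the same tensor. By (F1), the $v_i'$ are multiples of the $v_i$ up to order, and the first coordinates fix the scale.

This settles $d\le3$. From now on we may assume $d\ge4$ and $d+4\le C\le q$. We work over $\mathbb C$, with bilinear pairings and the Zariski topology.

**Step 3: Singular quadrics.** Take $q$ means with independent $V_i$, and let
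$$\mathcal Q=\{Q\in\mathcal E:v_i^\top Qv_i=0\text{ for all }i\le q\},\qquad\dim\mathcal Q=d+1 .$$
The map $Q\mapsto Qv_i$ sends $\mathcal Q$ into the $d$-dimensional space $v_i^\perp$, so it has a nonzero kernel. We claim that generically:

- **(a)** this kernel is a line, spanned by some $Q_i$;
- **(b)** any $d+1$ of the $Q_i$ are independent;
- **(c)** no $d+4$ of the $Q_i$ lie on a rational normal curve in $\mathbb P(\mathcal Q)$.

Let $\mathcal O$ be the set of tuples for which the $V_i$ are independent, (a) holds, the $Q_i$ span $\mathcal Q$, and the $Q_i\otimes Q_i$ are independent. It is open and invariant under permutations.

To see that $\mathcal O$ is nonempty, take the $q$ vectors $v_{ij}=e_i+e_j$ for $0\le i<j\le d$. They lie on the hyperplane $\ell(x):=\sum_lx_l=2$, so a linear change of coordinates makes their first coordinates equal to one. They span $\mathbb C^{d+1}$, and their squares are independent. Here $\mathcal Q$ consists of the forms $\sum_l\beta_lx_l(\ell(x)-2x_l)$. At $v_{ij}$, the partial derivatives of such a form are $\pm(\beta_j-\beta_i)$ in directions $i,j$, and $\beta_i+\beta_j+2\beta_l$ in any other direction $l$. They all vanish exactly when $\beta$ is a multiple of
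$$2v_{ij}-\mathbf 1=\big(2I-\tfrac12\mathbf 1\mathbf 1^\top\big)v_{ij}.$$
This matrix is invertible because $d\ne3$. So the $Q_{ij}$ also span and have independent squares, and the tuple lies in $\mathcal O$.

At this tuple some $d+1$ of the $Q_i$ are independent. Openness and permutation symmetry then give (b).

The tuples for which $d+4$ specified $Q_i$ lie on a rational normal curve form a constructible set. If it were dense, symmetry would make this true generically for every choice of $d+4$ indices. By (b) and (F2), all the $Q_i$ would lie on one curve. Their squares would then span at most $2d+1<q$ dimensions, contradicting the definition of $\mathcal O$. This proves (c).

**Step 4: Tangent spaces.** Let $\Psi(U)=\mathcal W(U)$ on the open set $\Omega$ where $V_1,\dots,V_C$ are independent. For $t\in\mathbb C^d$, put $\bar t=(0,t^\top)^\top$ and $\tau_i(t)=\bar tv_i^\top+v_i\bar t^\top$. The differential $d\Psi_U(t_1,\dots,t_C)$ is the linear map
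$$A(a)\longmapsto\sum_ia_i\tau_i(t_i)\pmod{\mathcal W},\qquad a\in\mathbf 1^\perp .$$

Let $\Omega_0\subset\Omega$ be a nonempty open set of tuples that extend to $q$ means satisfying (a)–(c). For $U\in\Omega_0$, fix such an extension. Each $P\in\mathcal E$ defines a functional $[P]=\langle\cdot,P\rangle$ on $\mathcal Q$, and $[P]=0$ for $P\in\mathcal W$. We have $[\tau_i(t)](Q)=2\bar t^\top Qv_i$, and $Qv_i$ ranges over all of $v_i^\perp$ by (a). Since a nonzero $\bar t$ is never a multiple of $v_i$,
$$[\tau_i(t)](Q_i)=0,\qquad\text{and}\qquad[\tau_i(t)]=0\ \Rightarrow\ t=0. \tag{7}$$
If $d\Psi_U(t_1,\dots,t_C)=0$, then all the $[\tau_i(t_i)]$ coincide. Their common value vanishes at $Q_1,\dots,Q_C$, so it is zero by (b). Thus $d\Psi$ is injective on $\Omega_0$.

The closure of $\Psi(\Omega)$ is therefore irreducible of dimension $Cd$. Its singular locus and the closure of $\Psi(\Omega\setminus\Omega_0)$ have smaller dimension. For generic $U$, the point $\Psi(U)$ avoids both.

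Now let $\mathcal W(U')=\mathcal W(U)$. This space has dimension $C-1$ and each $V_i'$ has corner entry one, so $U'\in\Omega$. Hence $U'\in\Omega_0$. The differentials $d\Psi_U$ and $d\Psi_{U'}$ then have the same image, namely the tangent space at the smooth point $\Psi(U)$.

**Step 5: The tangent space determines the classes.** Write $A(a)=A'(La)$, where $L$ is an automorphism of $\mathbf 1^\perp$. Fix $r$ and write $(La)_r=\lambda^\top a$. The vector $\lambda$ is nonconstant and is defined up to adding a constant.

Move only $\mu_r'$, in direction $t$. By Step 4, the resulting tangent vector equals $d\Psi_U(t_1,\dots,t_C)$, where $(t_1,\dots,t_C)$ depends linearly and injectively on $t$. So $\tau_i(t_i)-\lambda_i\tau_r'(t)$ is independent of $i$ modulo $\mathcal W$. With $g_t=[\tau_r'(t)]$, this gives a functional $h_t$ such that
$$[\tau_i(t_i)]=\lambda_ig_t+h_t\qquad(i\le C).$$
By Eq. (7), the linear map $t\mapsto(g_t,h_t)$ is injective, and
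$$\lambda_ig_t(Q_i)+h_t(Q_i)=0\qquad(i\le C). \tag{8}$$

Suppose $g_t$ and $h_t$ were independent for every $t\ne0$. Then (F3) would apply to the matrix with columns $(g_{e_l},h_{e_l})^\top$. Eq. (8) would put $Q_1,\dots,Q_C$ on a rational normal curve, contrary to (c).

Hence $(g_t,h_t)=(\alpha f,\beta f)\ne0$ for some $t$, some functional $f$ and scalars $\alpha,\beta$. By (b), $f$ vanishes at no more than $d$ of the $Q_i$. At all other indices $\alpha\lambda_i+\beta=0$, so $\lambda$ is constant there. After subtracting this constant and adjusting $h_t$, we may assume that $\lambda$ has $s$ nonzero entries, with $1\le s\le d$.

For every $t$, Eq. (8) makes $h_t$ vanish at $C-s$ of the $Q_i$. Given $h_t$, it prescribes $g_t$ at the other $s$. Counting dimensions with (b), we obtain
$$d\le\max(0,d+1-C+s)+(d+1-s)=\max(d+1-s,\;2d+2-C).$$
Since $C\ge d+4$, this forces $s=1$.

Thus $(La)_r=c_ra_{\omega(r)}$ with $c_r\ne0$ for every $r$. Distinct coordinates are not proportional on $\mathbf 1^\perp$, so $\omega$ is a permutation. The identity $\sum_r(La)_r=0$ makes all $c_r$ equal to one value $c$. After relabeling, $V_i-V_j=c(V_i'-V_j')$ for all $i,j$. For real $U$ and $U'$, Eqs. (3) and (4) now give $U'=U$. □

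## 3 Proof of Theorem 2

*Proof.* By Theorem 1, we may take $U'=U$. Eq. (1) gives $\sum_i(B'_{ji}-B_{ji})V_i=\Sigma^\sharp-\Sigma'^\sharp$ for every $j$. The $V_i$ are independent, so all rows of $B'-B$ equal one vector $\nu^\top$. The first column of the identity gives $\sum_i\nu_iv_i=0$, and its lower block gives $\Sigma'$. Also $\pi'=B'^\top\widetilde\pi=\pi+\nu$.

Conversely, any such $\nu$ preserves Eq. (1). Since $\mathbf 1^\top\nu=0$, the matrix $B'=B(I+\mathbf 1\nu^\top)$ is invertible and has unit row sums. If $B'\ge0$ and $\Sigma'\succ0$, the construction in Lemma 1 yields a model.

The solutions of $\sum_i\nu_iv_i=0$ form a space of dimension $\max(0,C-d-1)$, and all small solutions are allowed when $T$ is positive. Distinct $\nu$ give distinct $\pi'$. They give distinct $\Sigma'$ because the $V_i$ are independent, and distinct $T'$ because $T'^\top\pi'=\widetilde\pi$. □

## 4 Proof of Theorem 3

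*Proof.* Write $\mathrm{poly}$ for a power of $\Theta$ whose exponent depends only on $k$. For a polynomial $G$, let $|G|$ be its largest absolute coefficient.

Suppose $G$ has polynomially many variables and degree bounded in terms of $k$. Let $x\sim\mathcal N(x^0,\varrho^2I)$ with $\|x^0\|_\infty\le1$ and $\varrho\in\{\rho,1\}$. Outside an event of any prescribed probability $1/\mathrm{poly}$,
$$|G|/\mathrm{poly}\le|G(x)|\le\mathrm{poly}\cdot|G|. \tag{9}$$
Indeed, standardizing $x$ and passing to the Hermite basis shows that $\|G\|_{L^2}$ and $|G|$ agree up to a factor $\mathrm{poly}$. The upper bound then follows from Markov's inequality. The lower bound follows from the Carbery–Wright inequality [3], which states that $P(|G(x)|\le\zeta\|G\|_{L^2})=O(r\zeta^{1/r})$ for nonzero $G$ of degree $r$.

We apply Eq. (9) polynomially many times and take a union bound. In particular, all $\|v_i\|\le\mathrm{poly}$. The hypotheses also give $\|B\|_2,\|B^{-1}\|_2,\|\Sigma\|_2\le\mathrm{poly}$ and $\widetilde\pi_j\ge\kappa^{-2}$.

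Call a form in $a$ *certified* if it is a linear combination, with coefficients at most $\mathrm{poly}$, of monomial multiples of $\mathbf 1^\top a$ and of the $3\times3$ minors of $A(a)$. Steps 1–3 show that every monomial of degree $k+1$ involving at least three variables is certified.

**Step 1: Dual quadrics.** For $S\subset[\![C]\!]$ with $|S|\le k-2$, and for $l\notin S$, there is $Q\in\mathcal E$ with
$$\|Q\|\le\mathrm{poly},\qquad Qv_i=0\ \ (i\in S),\qquad v_j^\top Qv_j=\mathbf 1\{j=l\}\ \ (j\le C). \tag{10}$$
The homogeneous conditions do not involve $\mu_l$. They leave a space of dimension at least
$$N-|S|(d+1)-(C-|S|-1)=m+1-|S|d\ge1 .$$
Choose $Q$ in this space with unit Frobenius norm, independently of $\mu_l$. As a polynomial in $\mu_l$, the value $v_l^\top Qv_l$ has a coefficient of size at least $1/(d+1)$. Apply Eq. (9) and rescale.

The case $S=\emptyset$ shows that $A$ has least singular value at least $1/\mathrm{poly}$. In particular, the means are $1/\mathrm{poly}$-separated.

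**Step 2: Products of $k$ distinct variables.** It suffices to treat $a_1\cdots a_k$, and there is nothing to prove if $C<k$. Let
$$\mathcal U=\operatorname{span}\{(uz^\top+zu^\top)^{\otimes k}:u,z\in\mathbb R^{d+1}\}.$$
Linear functionals on $\mathcal U$ correspond injectively to polynomials of bidegree $(k,k)$ that are symmetric in $u,z$. Hence $\dim\mathcal U\le\binom{D+1}2$.

If $F\perp\mathcal U$, the form $P\mapsto\langle F,P^{\otimes k}\rangle$ vanishes on all complex symmetric matrices of rank at most two. It therefore lies in the ideal of $3\times3$ minors, because that ideal is prime [17]. Its representation can be chosen with coefficients $O_k(\|F\|)$. To see this, grade by the number of occurrences of each matrix index. Each graded piece involves at most $2k$ indices, so up to renaming there are only $O_k(1)$ pieces. It thus suffices to find $F\perp\mathcal U$ with $\|F\|\le\mathrm{poly}$ and $\langle F,A(a)^{\otimes k}\rangle=a_1\cdots a_k$.

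Condition on the means $\mu_j$ with $j>k$. Let $\Pi$ be the orthogonal projection onto $\overline{\mathcal E}=\{V_j:j>k\}^\perp$, which has dimension at least $m+k$. Put $\overline{\mathcal U}=\Pi^{\otimes k}\mathcal U$ and $V(x)=(1,x^\top)^\top(1,x^\top)$. For $\mathbf x=(x_1,\dots,x_k)$, expand
$$\Big(\sum_{i\le k}a_i\Pi V(x_i)\Big)^{\otimes k}=\sum_\alpha a^\alpha Z_\alpha(\mathbf x).$$
Let $\Delta(\mathbf x)$ be the distance from $Z_{\mathbf 1}$ to $\overline{\mathcal U}+\operatorname{span}\{Z_\alpha:\alpha\ne\mathbf 1\}$. Rescaling the orthogonal residual gives a suitable $F$ of norm $1/\Delta(\mu_1,\dots,\mu_k)$. So we need a lower bound on $\Delta$.

Project the $Z_\alpha$ onto $\overline{\mathcal U}^\perp$. Among those with $\alpha\ne\mathbf 1$, choose a maximal subfamily whose Gram determinant $G_0(\mathbf x)$ is not identically zero. Let $G_1$ be the Gram determinant after appending the projected $Z_{\mathbf 1}$. Both have degree bounded in terms of $k$. By maximality, $\Delta^2=G_1/G_0$ wherever $G_0\ne0$.

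To compare $|G_1|$ with $|G_0|$, draw auxiliary independent standard Gaussian points $x_1,\dots,x_{m+k}$. With positive probability, both of the following hold.

- Eq. (9) holds for $G_0$ and $G_1$ at $\mathbf x_J=(x_i)_{i\in J}$, for every $k$-subset $J$.
- There are $P_i\in\overline{\mathcal E}$ of norm at most $\mathrm{poly}$ with $\langle P_i,V(x_j)\rangle=\mathbf 1\{i=j\}$. This follows as in Step 1, since $\dim\overline{\mathcal E}\ge m+k$.

Fix such points and put $P_J=\bigotimes_{i\in J}P_i$. By Eq. (5), there are more subsets $J$ than dimensions in $\overline{\mathcal U}$. So some combination $F'=\sum_Jc_JP_J$, with coefficients not all zero, is orthogonal to $\overline{\mathcal U}$. Normalize it so that $c_{J^*}=1=\max_J|c_J|$.

Each $J\ne J^*$ contains an index outside $J^*$, so $P_J$ annihilates all $Z_\alpha(\mathbf x_{J^*})$. Consequently $\langle F',Z_\alpha(\mathbf x_{J^*})\rangle=\mathbf 1\{\alpha=\mathbf 1\}$, and
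$$\Delta(\mathbf x_{J^*})\ge1/\|F'\|\ge1/\mathrm{poly}.$$
Eq. (9) at $\mathbf x_{J^*}$ gives $|G_1|\ge|G_0|/\mathrm{poly}$. Eq. (9) at $(\mu_1,\dots,\mu_k)$ then gives $\Delta(\mu_1,\dots,\mu_k)\ge1/\mathrm{poly}$, as required.

**Step 3: Monomials with smaller support.** Consider a monomial $a^\alpha$ of degree $k+1$ involving $s\ge3$ variables. Step 2 certifies it if $s\ge k$. For $s\le k-1$ we use downward induction on $s$.

Suppose first that two exponents, say $\alpha_1$ and $\alpha_2$, are at least two. Write the support as $S\cup\{l\}$ with $1,2\in S$ and $l\notin S$. Take $Q$ from Eq. (10), with spectral decomposition $Q=\sum_r\theta_r\psi_r\psi_r^\top$ over its nonzero eigenvalues. Then $\psi_r\perp v_i$ for $i\in S$.

For $i=1,2$, take the matrix of Eq. (10) for the pair $(S\setminus\{i\},i)$ and multiply it by $v_i$. This gives $\phi_i$ of norm at most $\mathrm{poly}$ with $\phi_i^\top v_j=\mathbf 1\{i=j\}$ for $j\in S$. Put $\Phi_r=[\phi_1,\phi_2,\psi_r]$. By the Cauchy–Binet formula, the cubic
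$$\sum_r\theta_r\det\big(\Phi_r^\top A(a)\Phi_r\big)=\sum_{|I|=3}\Big(\prod_{i\in I}a_i\Big)\sum_r\theta_r\det\big(\Phi_r^\top[v_i]_{i\in I}\big)^2$$
is certified. The coefficient of $I$ vanishes if $I$ meets $S\setminus\{1,2\}$. For $I=\{1,2,j\}$, it equals $v_j^\top Qv_j=\mathbf 1\{j=l\}$. So the cubic is $a_1a_2a_l$ plus terms with at least two indices outside $S$.

Multiply it by $a^\alpha/(a_1a_2a_l)$, whose support contains $S$. Every resulting monomial other than $a^\alpha$ involves at least $s+1$ variables. Hence $a^\alpha$ is certified.

Otherwise, since $k+1-s\ge2$, one exponent is at least three, say $\alpha_1$. In $(a^\alpha/a_1)\mathbf 1^\top a$, every monomial other than $a^\alpha$ has larger support or falls under the first case. This completes the induction. It has at most $2k$ rounds, so all coefficients stay below $\mathrm{poly}$.

**Step 4: The singular value gap.** Let $H$ be the map of Algorithm 1 built from the right side of Eq. (1). Substitute $a=B^\top b$. Then $\mathbf 1^\top a=\mathbf 1^\top b$, and the matrix whose minors define $H$ is $A(a)+(\mathbf 1^\top b)\Sigma^\sharp$. So every certified form of degree $k+1$ is a combination of rows of $H$ with coefficients at most $\mathrm{poly}$.

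For $i<j$, put $b_{ij}=B^{-\top}(e_i-e_j)$. Then $b_{ij}^{\otimes(k+1)}\in\ker H$. The monomial $a_i^ka_j$ equals $-1$ at $b_{ij}$ and vanishes at the other such vectors. Given a symmetric tensor $F$, we can therefore subtract a combination of the $b_{ij}^{\otimes(k+1)}$ to obtain $F'$ with $\langle a_i^ka_j,F'\rangle=0$ for all $i<j$.

We claim that every monomial in $a$ of degree $k+1$ pairs with $F'$ to at most $\mathrm{poly}\cdot\|HF\|$ in absolute value.

- For monomials in three or more variables, this is Step 3.
- For $1\le p\le k-1$, expanding $a_i^pa_j^{k-p}\mathbf 1^\top a$ certifies $a_i^{p+1}a_j^{k-p}+a_i^pa_j^{k-p+1}$. Starting from $a_i^ka_j$, this handles two variables.
- Expanding $a_i^k\mathbf 1^\top a$ then handles $a_i^{k+1}$.

These pairings are the entries of $(B^\top)^{\otimes(k+1)}F'$, so $\|F'\|\le\mathrm{poly}\cdot\|HF\|$. Thus the $b_{ij}^{\otimes(k+1)}$ form a basis of $\ker H$, and the nonzero singular values of $H$ are at least $1/\mathrm{poly}$.

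**Step 5: Exact recovery and conditioning.** Let $E_p$ have columns $b_{ij}^{\otimes p}$, for $p\in\{k,k+1\}$. In the coordinates $a$, its rows indexed by $(i,\dots,i,j)$ with $i<j$ form $-I$. So its singular values lie between $1/\mathrm{poly}$ and $\mathrm{poly}$.

Any orthonormal basis of $\ker H$ has the form $E_{k+1}R$ with $\|R\|,\|R^{-1}\|\le\mathrm{poly}$. Its $l$-th block is $E_k\operatorname{diag}((b_{ij})_l)R$. With exact input, Algorithm 1 therefore computes
$$X_l=R^{-1}\operatorname{diag}\Big(\frac{(b_{ij})_l}{g^\top b_{ij}}\Big)R .$$
For distinct $b,b'$ among the $b_{ij}$, apply Eq. (9) to $g^\top b$ and to $(h^\top b)(g^\top b')-(h^\top b')(g^\top b)$. Each has a coefficient of size at least $1/\mathrm{poly}$, since $B$ is well conditioned. So the denominators, and the eigenvalue gaps of $\sum_lh_lX_l$, are at least $1/\mathrm{poly}$ in size. Line 5 returns the vectors $\pm b_{ij}/\|b_{ij}\|$ and the midpoints $z_{ij}$.

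Three distinct vectors $e_i-e_j$ with $i<j$ are dependent exactly when their edges form a triangle. Otherwise they have a nonzero integer $3\times3$ minor, and the corresponding triple in line 6 has third singular value at least $1/\mathrm{poly}$. So line 6 selects the triangles, and Eq. (4) lists exactly the means.

**Step 6: Sampling error.** Put $\varepsilon_n=n^{-1/2}+\eta$. By Chebyshev's inequality and $\widetilde\pi_j\ge\kappa^{-2}$, with probability at least $1-\delta/2$ every $\widehat S_j$ is within $\mathrm{poly}\cdot\varepsilon_n$ of the right side of Eq. (1). Hence $\|\widehat H-H\|\le\mathrm{poly}\cdot\varepsilon_n$. Choosing $c(k)$ large makes this smaller than any required $1/\mathrm{poly}$.

Singular subspaces, full-rank pseudoinverses and simple eigenvectors are locally Lipschitz, with constants polynomial in the dimensions, norms, inverse gaps and condition numbers involved [22]. Steps 4 and 5 bound all of these by $\mathrm{poly}$. The perturbed eigenvalues remain real, because they are separated and the matrix is real. The denominators in Eq. (3) are at least $1/\mathrm{poly}$ by Step 1.

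So line 6 still selects the triangles, and each listed point is within $\mathrm{poly}\cdot\varepsilon_n$ of its mean. Since the means are separated, line 7 picks one point near each of them. This proves Eq. (6). The bounds for $\widehat\Sigma$ and $\widehat T$ follow from Remark 1, since $A$ is well conditioned. As $C\le N$, every matrix and list in the algorithm has size $d^{O(k)}$.

**Step 7: Admissibility.** Let $k=\lceil8/\epsilon\rceil$, $d\ge k^2$ and $C\le(1-\epsilon)q$. Then $m\ge\epsilon d^2/2\ge4d^2/k\ge4kd$. Also $D\le(d+k)^k/k!\le e\,d^k/k!$. Therefore
$$\frac{\binom{m+k}k}{\binom{D+1}2}\ge\frac{m^k}{k!\,D^2}\ge\frac{k!\,(4/k)^k}{e^2}\ge\frac{(4/e)^k}{e^2}>1,$$
where the last inequality uses $k\ge8$. Hence Eq. (5) holds. □
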